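# How many passes? Lower bounds for scalable Tucker tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a scalable *Tucker* decomposition method can converge. We consider every algorithm that sweeps $K$ times over a tensor, reads one subtensor at a time, and carries $S$ bits from one subtensor to the next. Its computations are unrestricted. Suppose that the splitting mode and one other mode have size at least $2n$, and that $K^2S$ is at most a small multiple of $n^2$. For any order and any fixed ranks, we construct tensors of bounded spectral norm on which the objective stays $\Omega(\min\{1,K^{-2}\log^2\frac{n^2}{K^2S}\})$ above its minimum. We construct others on which the squared gradient norm stays $\Omega(K^{-4})$ at every bounded, nontrivial output. For order two, Krylov iteration matches the first bound up to a constant and the second up to logarithmic factors. Its optimality, previously known in query models, therefore holds among all algorithms with $n^{2-\delta}$ bits of memory. The proofs use a classical inequality on the sections of a body to limit what one pass can add to the previous ones.

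## 1 Introduction

Multimodal data are often summarized by a few latent factors per mode and a small core that couples them. This is the *Tucker* decomposition. When the tensor is too large for the memory, it has to be read piece by piece, and the number of sweeps over the data becomes the main cost.

Traoré, Bérar and Rakotomamonjy [1] observed that the gradient of the *Tucker* objective can be accumulated one subtensor at a time, and they raised the question of convergence rates in this setting. Under assumptions on the iterates and the steps, they give a rate $\mathcal O(K^{-1/2})$ for the squared gradient norm of their algorithm *Singleshot*. For an inexact variant they give a rate $\mathcal O(K^{-1})$ for the objective gap.

Our goal is to find out what *any* method of this kind can achieve. Such a method need not compute gradients. It may sketch, sample, build preconditioners, or keep arbitrary nonlinear summaries of the data. One could hope that some such device gives geometric convergence at a rate independent of the spectral gaps. We prove that none does, unless its memory is nearly quadratic in the mode size.

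### 1.1 Related work and main limitations

A first line of work concerns a single pass. Sketching gives approximate *Tucker* decompositions [2, 3], and one-pass space lower bounds are known for matrices [4, 5]. Dagan, Kur and Shamir [6] proved that finding an approximate null vector in one pass takes quadratic memory. Their problem is the closest ancestor of our hard instances. These results do not describe how the error can decrease over many passes.

A second line allows many rounds but restricts the access to the data. Krylov methods [18, 19] are known to be optimal or nearly optimal among algorithms that use matrix–vector products [7, 8, 9]. In particular, Simchowitz, El Alaoui and Recht [7] proved a bound $\Omega(\log n/\sqrt{\mathrm{gap}})$ for the leading eigenvector. Kacham and Woodruff [10] allow $n^{2-\delta}$ general linear measurements per round, and prove that $\Omega(\log n/\log\log n)$ rounds are needed. These models permit exact real arithmetic, but they exclude nonlinear processing of the subtensors.

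A third line uses communication complexity and allows arbitrary processing. Quadratic bounds are known for exact linear algebra over finite fields [12], which does not address approximation over the reals. Dudeja and Hsu [11] bound the product of sample size, passes and memory in tensor PCA. For matrices their bound on this product is about $n^2$, so it does not constrain the passes once the sample size and the memory reach $n$. To our knowledge, no earlier result gives the optimal convergence rate of unrestricted small-memory algorithms, even for the best rank-one approximation of a matrix.

We borrow several ideas. Following a likelihood ratio round by round is the method of [7]. Its factorization between the players of a protocol is standard in distributed estimation [14]. Klartag and Regev [13] studied communication through Radon transforms on the sphere. Our geometric input is the inequality of Busemann, Straus and Grinberg [15, 16, 17].

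### 1.2 Main contributions

- We prove an unconditional lower bound on the objective gap after $K$ passes, for every order (Theorem 1). With $n^{2-\delta}$ bits, accuracy $\varepsilon$ takes $\Omega(\log n/\sqrt\varepsilon)$ passes over a polynomial range of $\varepsilon$.
- We prove that approaching *any* nontrivial stationary point, saddle points included, is also slow. The squared gradient norm cannot decrease faster than $K^{-4}$ (Theorem 2).
- We show that both exponents are exact for order two (Theorem 3). The algorithm used for this is the classical one.
- We introduce a short comparison argument for interactive protocols (Property 2), from which both lower bounds follow.

## 2 Notations & Definitions

We use the tensor notations of [1]. For $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, the mode-$m$ matricization is $\mathbf X^{(m)}$, the mode-$m$ product is $\times_m$, and $\mathcal X^m_i$ is the subtensor whose $m$-th index equals $i$. Fixing all indices except the first two gives an $I_1\times I_2$ matrix. The *front slice* is the one obtained by fixing them to $1$.

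The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. For a subspace $U$, the orthogonal projector is $\mathbf P_U$ and the reflection is $\mathbf R_U=2\mathbf P_U-\mathbf{Id}$.

We write $\sigma$ for the uniform probability on the sphere $\mathbb S^{n-1}$ and $\mu$ for the uniform probability on the $d$-dimensional subspaces of $\mathbb R^n$. The uniform probability on those subspaces that contain the unit vector $v$ is $\mu_v$. All sets and maps are Borel, logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 Piecewise tensor decomposition: the model

### 3.1 *Tucker* decomposition and problem statement

Given ranks $J_1,\dots,J_N$, the problem is to minimize

$$f\big(\mathcal G,\mathbf A^{(1)},\dots,\mathbf A^{(N)}\big)=\tfrac12\|\mathcal X-\widehat{\mathcal X}\|_F^2,\qquad \widehat{\mathcal X}=\mathcal G\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)},$$

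over $\mathcal G\in\mathbb R^{J_1\times\cdots\times J_N}$ and $\mathbf A^{(m)}\in\mathbb R^{I_m\times J_m}$. We judge an output by the gap $f-f_{\min}$, or by the stationarity measure

$$\mathrm{st}=\sum_{m=1}^N\|\mathbf A^{(m)}\|_F\,\|\partial_{\mathbf A^{(m)}}f\|_F .$$

This measure does not change when a scalar is moved between a loading matrix and the core. Let $\|\nabla f\|_*$ be the sum of the Frobenius norms of the block derivatives. If $\|\mathbf A^{(m)}\|_F\le\alpha$ for all $m$, as is assumed in [1], then $\mathrm{st}\le\alpha\|\nabla f\|_*$. The origin is always stationary, so a lower bound on $\mathrm{st}$ can only concern outputs with $\widehat{\mathcal X}$ away from zero.

### 3.2 Algorithms with $K$ passes and $S$ bits

We take the first mode as the splitting mode.

**Definition 1.** A *$(K,S)$-algorithm* draws a random seed and keeps a state in $\{0,1\}^S$. In each of $K$ passes it receives $\mathcal X^1_1,\dots,\mathcal X^1_{I_1}$ in this order. After each subtensor, it replaces its state by an arbitrary function of the state, the subtensor, the time and the seed. Its output is an arbitrary function of the final state and the seed.

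The seed, the current subtensor and the work done on it are free. For example, an iteration of *Singleshot* or of its inexact variant takes $\mathcal O(N)$ passes and a state of $\mathcal O(\sum_mI_mJ_m+\prod_mJ_m)$ machine words.

### 3.3 Tensors built from two subspaces

Let $U,V\subset\mathbb R^n$ be subspaces of dimension $d\le n/2$. Fix a rule that assigns an orthonormal basis to each subspace. Let $\mathbf M\in\mathbb R^{2d\times n}$ have the basis of $U$ as its first $d$ rows and the basis of $V$ as its last $d$ rows. Let $\widetilde{\mathbf M}$ be $\mathbf M$ with its entries rounded to multiples of $n^{-6}$. Then

$$\mathbf M^\top\mathbf M=\mathbf P_U+\mathbf P_V,\qquad\|\widetilde{\mathbf M}\|_2\le2,\qquad\|\widetilde{\mathbf M}^\top\widetilde{\mathbf M}-\mathbf M^\top\mathbf M\|_2\le4n^{-5}.\tag{1}$$

For $\ell\ge0$, let $\mathcal X_\ell(U,V)$ be the tensor whose front slice is $\mathrm{diag}(\widetilde{\mathbf M},2\,\mathbf{Id}_\ell)$, padded with zeros, and whose other entries vanish. Its entries have $\mathcal O(\log n)$ bits. The spectral norm of its front slice, which is also its spectral norm as a tensor, is at most $2$.

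### 3.4 Discussions

On these tensors, an algorithm is a conversation of $2K$ messages between a player who knows $U$ and a player who knows $V$. Suppose that the subspaces share a hidden unit vector $v$. Given the messages, the density of $v$ is proportional to a product $\alpha(v)\beta(v)$, with one factor per player.

For $d=n/2$, the Busemann–Straus–Grinberg inequality bounds each factor in $L^2$ by $e^{\mathcal O(KS/n)}$ on average. Hence, at the true $v$, neither factor is likely to exceed the other by much more than this amount. A message changes only one factor. The logarithm of the product therefore grows by $\mathcal O(KS/n)$ per message, while locating $v$ requires it to reach order $n$. This gives the threshold $K^2S\approx n^2$.

Taking $d$ slightly below $n/2$ creates a spectral gap and yields Theorem 1. For Theorem 2, the hidden vector is replaced by a Gaussian weight that detects approximate eigenvectors anywhere in the spectrum.

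The proofs only count how often the algorithm moves between the two halves of the data. They allow it to skip subtensors, to read a whole half at once, and to remember all past messages. They do not cover free random access to the subtensors.

## 4 Theoretical result

The proofs are in the supplementary material. We make two assumptions.

**Assumption 1.** *Format.* $N\ge2$, $n$ is even, $I_1,I_2\ge2n$, $1\le J_m\le I_m$ for all $m$, and $J:=\min(J_1,J_2)\le n/16$.

**Assumption 2.** *Resources.* $S\ge n\log n$ and $K^2S\le c_0n^2$, where $c_0$ is a sufficiently small absolute constant.

The first inequality of Assumption 2 is a normalization, since an algorithm need not use all its bits. The two together give $K^2\le c_0n/\log n$. In particular, $n$ is large.

### 4.1 Convergence to the minimum

**Theorem 1.** *Under Assumptions 1 and 2, there is a distribution on the tensors $\mathcal X_{J-1}(U,V)$ such that the output of every $(K,S)$-algorithm satisfies, with probability at least $0.9$,*

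$$f-f_{\min}\ \ge\ c\,\min\left\{1,\ \frac1{K^2}\log^2\frac{n^2}{K^2S}\right\}.$$

**Remark 1.** Fix $\delta\in(0,1)$, let $n$ be large and let $S\le n^{2-\delta}$. For $n^{-\delta/4}\le\varepsilon<c$, guaranteeing $f-f_{\min}\le\varepsilon$ requires $K=\Omega(\delta\log n/\sqrt\varepsilon)$. Indeed, either $K>n^{\delta/4}$, or the logarithm in Theorem 1 is at least $\frac\delta2\log n$.

Moreover, $f_{\min}<n$ on these tensors, while the bound of Theorem 1 is at least $1/n$ for large $n$. So an algorithm with $S\ge n\log n$ that guarantees $f\le(1+n^{-2})f_{\min}$ has $K^2S=\Omega(n^2)$. With $n\,\mathrm{polylog}\,n$ bits, it needs $\sqrt n/\mathrm{polylog}\,n$ passes.

### 4.2 Convergence to a stationary point

**Theorem 2.** *Under Assumptions 1 and 2, let $U,V$ be independent uniform subspaces of dimension $n/2$, and let $\tau\in(0,1]$. On the input $\mathcal X_0(U,V)$, every $(K,S)$-algorithm has probability at most $2/n$ of returning a point with*

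$$\|\widehat{\mathcal X}\|_F\ge\tau\qquad\text{and}\qquad\mathrm{st}\le\frac{c\,\tau^2}{JK^2}.$$

For fixed $\alpha$, $\tau$ and $J$, a nontrivial output with bounded loading matrices therefore has $\|\nabla f\|_*^2=\Omega(K^{-4})$ with high probability. The constant does not depend on the dimensions.

### 4.3 Sharpness of the exponents

The next statement is the known guarantee of Krylov iteration [18, 19], written in our model. We include a proof to account for the bits.

**Theorem 3.** *Let $N=2$, $I_1=I_2=2n$ and $C\log n\le K\le n$. There is a $(K,\mathcal O(nJK^2\log n))$-algorithm with the following property. On any $\mathbf X$ with $\|\mathbf X\|_2\le2$ and entries in $n^{-6}\mathbb Z$, it finds with probability at least $0.9$:*

1. *a point with $f-f_{\min}=\mathcal O(JK^{-2}\log^2n)$;*
2. *a point with $\|\widehat{\mathcal X}\|_F\ge\|\mathbf X\|_2/2$ and $\mathrm{st}=\|\nabla f\|_*=\mathcal O(K^{-2}\log^2n)$.*

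**Remark 2.** Fix $J$ and $\delta$, and suppose that $K\ge C\log n$ and $CnJK^2\log n\le S\le n^{2-\delta}/K^2$. For order two, the best worst-case objective gap is then $\Theta(K^{-2}\log^2n)$. The best worst-case value of $\mathrm{st}^2$ is $K^{-4}$ up to logarithmic factors. Additional memory within this range does not improve the rates.

## 5 Conclusion

We have shown that scalable *Tucker* decomposition cannot converge faster than polynomially in the number of passes while $K^2S\le c_0n^2$. This holds for the objective and for the gradient, at every order and without computational assumptions. For order two, the optimal exponents are those of Krylov iteration.

Two questions remain open. Our bounds say nothing when $S\ll n^2\ll K^2S$. For orders three and higher, we do not claim that they are attained, and the true rates may be slower.

---

# Supplementary material

## 1 Properties on subspaces and protocols

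### 1.1 Notations and definitions

In a *protocol*, two players hold $U$ and $V$ and alternately send $T$ messages of $S$ bits. Each message is a function of the sender's input and of the earlier messages. The output is a function of the transcript $\pi(U,V)$.

Fix the seed of a $(K,S)$-algorithm. The first $d$ subtensors of $\mathcal X_\ell(U,V)$ depend only on $U$, and the others only on $V$. Handing over the state thus gives a protocol with $T=2K$. It suffices to prove Theorems 1 and 2 for protocols and then to average over the seed.

For a sequence $\pi$ of $j$ messages, let $A_\pi$ be the set of inputs $U$ consistent with the first player's messages in $\pi$. Define $B_\pi$ likewise for the second player. The inputs whose transcript starts with $\pi$ form the rectangle $A_\pi\times B_\pi$. For each $j$, these rectangles partition the inputs. A message changes only the set of its sender.

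### 1.2 Sections by a random subspace

We use the following published inequality, due to Busemann and Straus [15] and Grinberg [16], in the form given for Borel sets in [17]. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. For $1\le d<n$ and every bounded Borel set $D\subset\mathbb R^n$,

$$\int\left(\frac{\mathrm{vol}_d(D\cap U)}{\omega_d}\right)^{n}d\mu(U)\le\left(\frac{\mathrm{vol}_n(D)}{\omega_n}\right)^{d}.\tag{2}$$

The first property is its dual form.

**Property 1** (Norm of a likelihood). *Let $p=n/(n-d)$. For every function $F$ of $U$ with $0\le F\le1$,*

$$\Big\|\,v\mapsto\int F\,d\mu_v\Big\|_{L^p(\sigma)}\le\Big(\int F\,d\mu\Big)^{1-1/n}.$$

*Proof.* Let $g\ge0$ be bounded on the sphere, and let $\bar g(U)$ be its mean over the unit sphere of $U$. Apply (2) to $D=\{rv:0\le r\le g(v)^{1/d}\}$. In polar coordinates it reads $\|\bar g\|_{L^n(\mu)}\le\|g\|_{L^{n/d}(\sigma)}$.

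The pairs $(v,U)$ with $v\in U$ carry a unique orthogonally invariant probability. Hence

$$\int g(v)\Big(\int F\,d\mu_v\Big)d\sigma(v)=\int F\bar g\,d\mu\le\|F\|_{n/(n-1)}\|g\|_{n/d}\le\Big(\int F\,d\mu\Big)^{1-1/n}\|g\|_{n/d}.$$

The exponents $p$ and $n/d$ are conjugate, which gives the claim. ∎

### 1.3 Comparison of the two players

The next property is the main tool. It is stated for measures that need not be probabilities, because Theorem 2 requires this.

**Property 2** (Comparison). *Let $(\Omega,\nu)$ be a finite measure space. For $\xi\in\Omega$, let $a_\xi,b_\xi$ be measures of mass at most $1$ on the subspaces, depending measurably on $\xi$. Suppose that, for some $p\in(1,2]$, $\kappa\in(0,1/2)$ and $\Lambda>0$, every set $A$ satisfies*

$$\|a_\xi(A)\|_{L^p(\nu)}\le\Lambda\mu(A)^{1-\kappa},\qquad\|b_\xi(A)\|_{L^p(\nu)}\le\Lambda\mu(A)^{1-\kappa}.\tag{3}$$

*Put $\mathbb Q(d\xi,dU,dV)=\nu(d\xi)\,a_\xi(dU)\,b_\xi(dV)$ and $\rho=1/(p-1)$. Suppose that a protocol outputs a set $E_\pi\subset\Omega$, with $\nu(E_\pi)\le\vartheta$ for every $\pi$. Then, for all $u\ge0$,*

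$$\mathbb Q\{\xi\in E_{\pi(U,V)}\}\le T\Lambda^p\,2^{p\kappa TS}e^{-u}+\vartheta\exp(2uT\rho^T).\tag{4}$$

*Proof.* By (3), rectangles with $\mu(A_\pi)\mu(B_\pi)=0$ are $\mathbb Q$-null, and we discard them. For the others, put

$$q_\pi=\mu(A_\pi)\mu(B_\pi),\qquad\alpha_\pi(\xi)=\frac{a_\xi(A_\pi)}{\mu(A_\pi)},\qquad\beta_\pi(\xi)=\frac{b_\xi(B_\pi)}{\mu(B_\pi)}.$$

The restriction of $\mathbb Q$ to the rectangle of $\pi$ has $\xi$-marginal $q_\pi\alpha_\pi\beta_\pi\,d\nu$.

Let $\pi$ consist of the first $j$ messages, and suppose that the first player sends message $j$. Call step $j$ *bad* if $\alpha_\pi(\xi)^{p-1}>e^u\beta_\pi(\xi)$. On this event $\alpha_\pi\beta_\pi\le e^{-u}\alpha_\pi^p$. Therefore

$$\mathbb Q\{j\text{ is bad}\}\le e^{-u}\sum_\pi q_\pi\|\alpha_\pi\|_p^p\le e^{-u}\Lambda^p\sum_\pi q_\pi^{1-p\kappa}\le e^{-u}\Lambda^p\,2^{p\kappa TS}.$$

The second inequality uses (3) and $\mu(A_\pi)\ge q_\pi$. The third uses concavity, since the $q_\pi$ sum to $1$ and there are at most $2^{TS}$ of them. For the messages of the second player, exchange $\alpha$ and $\beta$. Summing over $j$ gives the first term of (4).

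Now suppose that no step is bad. Let $L_j=\max\{0,\log\alpha_\pi(\xi),\log\beta_\pi(\xi)\}$ after $j$ messages, so that $L_0=0$. At step $j$ the listener's factor does not change. The sender's factor is at most $(e^u\times\text{the listener's factor})^\rho$. Thus $L_j\le\rho(L_{j-1}+u)$, and $L_T\le uT\rho^T$.

The event that no step is bad and $\xi\in E_\pi$ therefore has measure at most $\sum_\pi q_\pi\,\nu(E_\pi)\exp(2uT\rho^T)$, the sum being over full transcripts. This gives the second term. ∎

## 2 Theoretical analysis

### 2.1 Lower bound on the objective gap

In this subsection, $0<\gamma\le1/4$ and $d=\lfloor(1-\gamma)n/2\rfloor$. We draw $v\sim\sigma$, and then $U$ and $V$ independently from $\mu_v$. The vector $v$ is an eigenvector of $\mathbf P_U+\mathbf P_V$ with eigenvalue $2$. The next property separates it from the rest of the spectrum.

**Property 3** (Spectral gap). *With probability at least $1-2e^{-\gamma^2n/50}$, the restriction of $\mathbf P_U+\mathbf P_V$ to $v^\perp$ has norm at most $2-\gamma^2/32$.*

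*Proof.* Condition on $v$ and $U$. The space $V\cap v^\perp$ is distributed as the range of a standard Gaussian $(n-1)\times(d-1)$ matrix $\mathbf G$ in $v^\perp$. The component of $\mathbf G$ orthogonal to $U$ is a standard Gaussian $(n-d)\times(d-1)$ matrix $\mathbf G_1$.

For a standard Gaussian $k\times l$ matrix with $k\ge l$, each of the bounds $\sigma_{\min}\ge\sqrt k-\sqrt l-t$ and $\sigma_{\max}\le\sqrt k+\sqrt l+t$ fails with probability at most $e^{-t^2/2}$ [20]. Take $t=\gamma\sqrt n/5$. Since $\sqrt{n-d}-\sqrt d\ge\gamma\sqrt{n/2}$, we get $\sigma_{\min}(\mathbf G_1)\ge\gamma\sqrt n/2$ and $\sigma_{\max}(\mathbf G)\le2\sqrt n$.

The smallest angle $\theta$ between $U\cap v^\perp$ and $V\cap v^\perp$ thus has $\sin\theta\ge\gamma/4$. The norm in question is $1+\cos\theta\le2-\gamma^2/32$. ∎

**Proof of Theorem 1.** Put

$$L=\log\frac{n^2}{K^2S},\qquad\gamma=\min\Big\{\frac14,\frac L{20K}\Big\},\qquad\Delta=\frac{\gamma^2}{32}.$$

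Assumption 2 gives $\gamma^2n\ge n/(400K^2)\ge1/(400c_0)$. So $\Delta\ge1/n$, $\gamma n\ge2$, and the event of Property 3 has probability at least $0.99$.

*Step 1: a good output locates $v$.* The front slice $\mathbf Y$ of $\widehat{\mathcal X}$ has rank at most $J$. Let $W$ be its row space. Let $\mathbf X$ be the front slice of the input, and put $\widetilde{\mathbf B}=\mathbf X^\top\mathbf X$. Every matrix of rank at most $J$, extended by zeros, is a feasible $\widehat{\mathcal X}$. By the Eckart–Young theorem,

$$2(f-f_{\min})\ge\sum_{j\le J}\lambda_j(\widetilde{\mathbf B})-\mathrm{Tr}(\mathbf P_W\widetilde{\mathbf B}).$$

By (1), replacing $\widetilde{\mathbf B}$ by its unrounded version $\mathbf B$ changes the right side by at most $8Jn^{-5}$. The $J$ largest eigenvalues of $\mathbf B$ sum to $4(J-1)+2$. Let $\mathbf P$ be the projector on the $J-1$ added coordinates. On the event of Property 3,

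$$\mathbf B\preceq(2-\Delta)\mathbf{Id}+(2+\Delta)\mathbf P+\Delta\,vv^\top.$$

Hence $\mathrm{Tr}(\mathbf P_W\mathbf B)\le4(J-1)+2-\Delta(1-|\mathbf P_Wv|^2)$. If $|\mathbf P_Wv|^2<1/2$, it follows that

$$f-f_{\min}\ge\Delta/4-4Jn^{-5}\ge\Delta/8.\tag{5}$$

*Step 2: no protocol locates $v$.* The space $W$ is a function of the transcript. Let $E_\pi=\{v\in\mathbb S^{n-1}:|\mathbf P_Wv|^2\ge1/2\}$. The function $|\mathbf P_Wv|$ is $1$-Lipschitz, and its mean is at most $\sqrt{J/n}\le1/4$. Concentration on the sphere gives $\sigma(E_\pi)\le e^{-n/20}$.

Apply Property 2 with $\nu=\sigma$ and $a_v=b_v=\mu_v$, so that $\mathbb Q$ is the law of $(v,U,V)$. By Property 1 we may take $\Lambda=1$, $\kappa=1/n$ and $p=n/(n-d)$. Since $d\ge(1-2\gamma)n/2$,

$$\rho=\frac{n-d}d\le\frac{1+2\gamma}{1-2\gamma}\le e^{5\gamma},\qquad\text{so}\qquad\rho^{2K}\le e^{L/2}.$$

With $T=2K$ and $u=7KS/n$, inequality (4) gives

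$$\mathbb Q\{v\in E_\pi\}\le2Ke^{-4KS/n}+\exp\Big(-\frac n{20}+28ne^{-L/2}\Big)\le0.04+e^{-n/40}.$$

Here we used $S\ge n$ and $e^{-L/2}\le\sqrt{c_0}$. Thus (5) holds with probability at least $0.9$. ∎

### 2.2 Lower bound on the gradient

In this subsection, $n=2d$ and $U,V$ are independent with law $\mu$. Put

$$\eta=\frac1{5000K},\qquad s=\frac{\eta^{-1}-\eta}2,\qquad t=\frac{\eta^{-1}+\eta}2,\qquad r=\frac{1-\eta}{1+\eta}.$$

These numbers satisfy $t-s=\eta$, $t^2-s^2=1$, $s=2r/(1-r^2)$ and $t=(1+r^2)/(1-r^2)$. Assumption 2 gives $\eta^2\ge4\log n/n$.

For $\theta\in[0,\pi]$, define the reflections

$$\mathbf Z_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathbf Z_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathbf Z_\pm=\cos\theta\,\mathbf Z_0\pm\sin\theta\,\mathbf Z_1.$$

For $\xi=(g,h)\in\mathbb R^n\times\mathbb R^n$, define the weights

$$\Phi_U(\xi)=e^{-\pi\xi^\top(t\,\mathbf{Id}-s\,\mathbf Z_-\otimes\mathbf R_U)\xi},\qquad\Psi_V(\xi)=e^{-\pi\xi^\top(t\,\mathbf{Id}-s\,\mathbf Z_+\otimes\mathbf R_V)\xi}.$$

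We first verify the hypothesis of Property 2 for these weights.

**Property 4** (Norm of the Gaussian weights). *Let $\Lambda=n^3s^{-d}$. For every set $A$,*

$$\Big\|\int_A\Phi_U\,d\mu(U)\Big\|_{L^2(\mathbb R^{2n})}\le\Lambda\,\mu(A)^{1-2/n}.$$

*The same bound holds for $\Psi$.*

*Proof.* Both $\mathbf Z_\pm$ are orthogonally conjugate to $\mathbf Z_0$. After an orthogonal change of variables that does not depend on $U$, either weight becomes $\varphi_U(g)\varphi_{U^\perp}(h)$, where

$$\varphi_U(g)=\exp\big(-\pi\eta|\mathbf P_Ug|^2-\pi\eta^{-1}|\mathbf P_{U^\perp}g|^2\big).$$

This function is a probability density on $\mathbb R^n$, and it is at most $1$.

*One variable.* Let $\Lambda_1=ns^{-d/2}$. We claim that, for $0\le F\le1$ and $m=\int F\,d\mu$,

$$\Big\|\int F(U)\varphi_U\,d\mu(U)\Big\|_{L^2(\mathbb R^n)}\le\Lambda_1m^{1-1/n}.\tag{6}$$

We have $\varphi_U=\Gamma_U*k$. Here $\Gamma_U$ is the centered Gaussian measure with covariance $(s/\pi)\mathbf P_U$, and $k(g)=\eta^{-d}e^{-\pi|g|^2/\eta}$. Note that $\|k\|_1=1$ and $\|k\|_2=(2\eta)^{-d/2}$.

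Write $g=Rv$ with $|v|=1$. The measure $\int F(U)\Gamma_U\,d\mu(U)$ has Lebesgue density

$$\frac{|\mathbb S^{d-1}|}{|\mathbb S^{n-1}|}\,(2s)^{-d/2}R^{-d}e^{-\pi R^2/(2s)}\int F\,d\mu_v,$$

where $|\mathbb S^{j}|$ denotes surface area. The duplication formula gives

$$|\mathbb S^{d-1}|^2/|\mathbb S^{n-1}|=2\Gamma(d)/\Gamma(d/2)^2\le2^d\sqrt d.$$

By Property 1 with $p=2$, the part of the density on $R>\eta$ has squared $L^2$ norm at most

$$\sqrt d\,s^{-d}m^{2-2/n}\int_\eta^\infty e^{-\pi R^2/s}\frac{dR}R\le\sqrt d\,\frac{\sqrt s}{2\eta}\,s^{-d}m^{2-2/n}\le\frac{n^2}4s^{-d}m^{2-2/n}.$$

Convolution with $k$ does not increase this norm. The part on $R\le\eta$ has mass at most $m(2s)^{-d/2}(2\eta)^d$. Its convolution with $k$ thus has $L^2$ norm at most $ms^{-d/2}$. Adding the two parts proves (6).

The map $U\mapsto U^\perp$ preserves $\mu$, so (6) also holds for $\varphi_{U^\perp}$.

*Two variables.* Let $G(g)=\int_A\varphi_U(g)\,d\mu(U)$. For each $g$, apply (6) in the variable $h$ with $F(U)=1_A(U)\varphi_U(g)$. Then apply Hölder's inequality, and (6) once more. The squared norm in the statement is at most

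$$\Lambda_1^2\int G^{2-2/n}\le\Lambda_1^2\Big(\int G^2\Big)^{1-2/n}\Big(\int G\Big)^{2/n}\le\Lambda_1^{4-4/n}\mu(A)^{2-4/n}.$$

Finally, $\Lambda_1^{2-2/n}\le n^2s^{-d}\sqrt s\le\Lambda$. ∎

Let $\theta_1,\dots,\theta_d\in[0,\pi/2]$ be the principal angles between $U$ and $V$, and put

$$\chi(z)=\prod_{j=1}^d(1-ze^{2i\theta_j})(1-ze^{-2i\theta_j}).$$

Call $(U,V)$ *regular* if $|\chi(z)|\le n^4$ on the closed unit disc. This is the only information on the spectrum that we need.

**Property 5** (Regularity). *The pair $(U,V)$ is regular with probability at least $1-1/n$.*

*Proof.* The unordered numbers $x_j=\cos^2\theta_j$ are squared canonical correlations of independent Gaussian samples. Their joint density on $[0,1]^d$ is [21, §11.3]

$$Z_d^{-1}\prod_{j<l}|x_j-x_l|\prod_j\big(x_j(1-x_j)\big)^{-1/2}.$$

Selberg's integral [22] evaluates the normalizing constant:

$$Z_d=\prod_{j=0}^{d-1}\frac{\Gamma(\frac{j+1}2)^2\,\Gamma(\frac{j+3}2)}{\Gamma(\frac{d+j+1}2)\,\Gamma(\frac32)}.$$

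By Stirling's formula,

$$\frac{Z_{d+1}}{Z_d}=\frac{(d+1)\,\Gamma(\frac{d+1}2)^4}{\sqrt\pi\,\Gamma(d+\frac12)\,\Gamma(d+1)}=\mathcal O(4^{-d}\sqrt d).$$

We have $|\chi(e^{2i\phi})|=4^d\prod_j|\cos^2\phi-x_j|$. For uniform $\phi$, the variable $x=\cos^2\phi$ has density $\pi^{-1}(x(1-x))^{-1/2}$. So the mean of $|\chi|$ over the unit circle has expectation $4^dZ_{d+1}/(\pi Z_d)=\mathcal O(\sqrt n)$.

This mean bounds each of the $n+1$ coefficients of $\chi$. Hence $\mathbb E\sup_{|z|\le1}|\chi(z)|\le n^3$ for large $n$, and Markov's inequality concludes. ∎

Put $\mathbf C=(\mathbf R_U+\mathbf R_V)/2=\mathbf P_U+\mathbf P_V-\mathbf{Id}$. For a unit vector $x\in\mathbb R^n$, define the cone

$$E_x=\{(g,h):\langle g,x\rangle\ge|g|/\sqrt2\}.$$

The next property shows that the cone of an approximate eigenvector carries a large weight.

**Property 6** (Weight near an approximate eigenvector). *If $(U,V)$ is regular and $|\mathbf Cx-x\cos\theta|\le2\eta^2$, then*

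$$\int_{E_x}\Phi_U\Psi_V\,d\xi\ \ge\ \tfrac12\,n^{-4}s^{-n}e^{-54\eta n}.$$

*Proof.* With $\mathbf D=(\mathbf R_V-\mathbf R_U)/2$, we have $\Phi_U\Psi_V=e^{-\pi\xi^\top\mathbf H\xi}$, where

$$\mathbf H=2t\,\mathbf{Id}-2s\,(\cos\theta\,\mathbf Z_0\otimes\mathbf C+\sin\theta\,\mathbf Z_1\otimes\mathbf D).$$

The principal vectors split $\mathbb R^n$ into $d$ orthogonal invariant planes. On the $j$-th plane, choose an orthonormal basis in which the lines of $U$ and $V$ have angles $-\theta_j/2$ and $\theta_j/2$. In this basis, $\mathbf C=\cos\theta_j\,\mathbf Z_0$ and $\mathbf D=\sin\theta_j\,\mathbf Z_1$.

The matrices $\mathbf Z_0\otimes\mathbf Z_0$ and $\mathbf Z_1\otimes\mathbf Z_1$ commute, and each pair of signs occurs once as a joint eigenvalue. So the eigenvalues of $\mathbf H$ are $2t\pm2s\cos\phi$, where $\phi$ runs over the $n$ numbers $\theta\pm\theta_j$.

*Total weight.* The two eigenvalues attached to $\phi$ have product

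$$4(1+s^2\sin^2\phi)=(s/r)^2\,|1-r^2e^{2i\phi}|^2.$$

With $z=r^2e^{2i\theta}$, regularity gives

$$\int\Phi_U\Psi_V\,d\xi=(\det\mathbf H)^{-1/2}=\frac{(r/s)^n}{|\chi(z)|}\ge n^{-4}s^{-n}e^{-3\eta n}.\tag{7}$$

*Half of the weight lies in a ball.* Summing the reciprocals of the eigenvalues in pairs,

$$\mathrm{Tr}\,\mathbf H^{-1}=\sum_\phi\frac{1-r^4}{|1-r^2e^{2i\phi}|^2}=n-2\,\mathrm{Re}\,\frac{z\chi'(z)}{\chi(z)}.$$

The function $4\log n-\log\chi$ is holomorphic in the open unit disc. It has nonnegative real part and equals $4\log n$ at the origin. By the Herglotz representation, its derivative has modulus at most $8\log n/(1-|z|)^2$. Since $1-r^2\ge2\eta$,

$$\mathrm{Tr}\,\mathbf H^{-1}\le n+4\eta^{-2}\log n\le2n.$$

The probability measure proportional to $\Phi_U\Psi_V$ therefore has $\mathbb E|\xi|^2=\mathrm{Tr}\,\mathbf H^{-1}/(2\pi)\le n/\pi$. By Markov's inequality, at least half of it lies in $\mathbb B=\{|\xi|\le\sqrt n\}$.

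*A direction in which the weight decays slowly.* Let $\mathbf O$ be the orthogonal involution that acts as $\mathbf Z_1$ on every plane. Then $\mathbf{OCO}=-\mathbf C$ and $\mathbf{DO}=(\mathbf{Id}-\mathbf C^2)^{1/2}$. The unit vector $\xi_0=(x,\mathbf Ox)/\sqrt2$ thus satisfies

$$\xi_0^\top\mathbf H\xi_0=2t-2s\,x^\top\cos(\theta\,\mathbf{Id}-\arccos\mathbf C)\,x.$$

For $\theta,\phi\in[0,\pi]$,

$$1-\cos(\theta-\phi)=2\sin^2\tfrac{\theta-\phi}2\le2\sin\tfrac{\theta+\phi}2\,\sin\tfrac{|\theta-\phi|}2=|\cos\theta-\cos\phi|.$$

By the spectral theorem and the Cauchy–Schwarz inequality,

$$\xi_0^\top\mathbf H\xi_0\le2(t-s)+2s\,|\mathbf Cx-x\cos\theta|\le4\eta.$$

*Translation of the ball.* Let $\zeta=2\sqrt n\,\xi_0$. Its first block is $\sqrt{2n}\,x$, so $\zeta+\mathbb B\subset E_x$. Since $\mathbb B$ is symmetric,

$$\int_{\zeta+\mathbb B}e^{-\pi\xi^\top\mathbf H\xi}d\xi=e^{-\pi\zeta^\top\mathbf H\zeta}\int_{\mathbb B}e^{-\pi\xi^\top\mathbf H\xi}\cosh(2\pi\zeta^\top\mathbf H\xi)\,d\xi\ge\tfrac12e^{-16\pi\eta n}(\det\mathbf H)^{-1/2}.$$

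Combine this with (7) and $16\pi+3<54$. ∎

Comparing the last bound with Property 2 shows that no eigenvector at all can be approximated well.

**Property 7** (No approximate eigenvector). *Let a protocol with $T=2K$ messages output a unit vector $x\in\mathbb R^n$. Then*

$$\Pr\Big\{\min_{\lambda\in\mathbb R}|(\mathbf P_U+\mathbf P_V)x-\lambda x|\le\eta^2\Big\}\le\frac2n.$$

*Proof.* Fix $\theta$, and define

$$w(\xi)=\max\Big\{\int\Phi_U(\xi)\,d\mu(U),\ \int\Psi_V(\xi)\,d\mu(V)\Big\},$$

$$\nu(d\xi)=w(\xi)^2d\xi,\qquad a_\xi(dU)=\frac{\Phi_U(\xi)}{w(\xi)}\mu(dU),\qquad b_\xi(dV)=\frac{\Psi_V(\xi)}{w(\xi)}\mu(dV).$$

The measures $a_\xi$ and $b_\xi$ have mass at most $1$. By Property 4, condition (3) holds with $p=2$ and $\kappa=2/n$, and $\nu$ has mass at most $2\Lambda^2$.

The measure $\nu$ is invariant when the same rotation is applied to $g$ and $h$. So $\nu(E_x)$ equals its average over a uniform unit vector $x$. A spherical cap of angular radius $\pi/4$ has measure at most $e^{-n/4}$. Hence $\nu(E_x)\le2\Lambda^2e^{-n/4}$.

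Apply Property 2 with $\rho=1$ and $u=n/(32K)$. Since $KS/n\le c_0n/K$,

$$\mathbb E_{U,V}\int_{E_x}\Phi_U\Psi_V\,d\xi\le\Lambda^2\Big(2K\,2^{8KS/n}e^{-n/(32K)}+2e^{-n/8}\Big)\le4Kn^6s^{-n}e^{-n/(40K)}.$$

Property 6 and Markov's inequality now give

$$\Pr\big\{(U,V)\text{ is regular and }|\mathbf Cx-x\cos\theta|\le2\eta^2\big\}\le8Kn^{10}e^{54\eta n-n/(40K)}\le8Kn^{10}e^{-n/(80K)}.$$

Choose at most $n$ values of $\theta$ whose cosines form an $\eta^2$-net of $[-1,1]$. The minimum in the statement is attained at $\lambda=1+x^\top\mathbf Cx$, and $x^\top\mathbf Cx\in[-1,1]$. If this minimum is at most $\eta^2$, then $|\mathbf Cx-x\cos\theta|\le2\eta^2$ for one of the chosen values.

By Property 5, the probability in the statement is at most $1/n+8Kn^{11}e^{-n/(80K)}$. This is at most $2/n$, because $K\le\sqrt n$ and $n$ is large. ∎

**Proof of Theorem 2.** Suppose that $\|\widehat{\mathcal X}\|_F\ge\tau$ and $\mathrm{st}\le c\tau^2/(JK^2)$. We extract an approximate eigenvector from the output alone.

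Let $\mathrm{st}_m$ be the $m$-th term of $\mathrm{st}$. Differentiating $f$ gives

$$\boldsymbol\Delta_m:=\big(\mathbf X^{(m)}-\widehat{\mathbf X}^{(m)}\big)\widehat{\mathbf X}^{(m)\top}=-\big(\partial_{\mathbf A^{(m)}}f\big)\mathbf A^{(m)\top}.$$

So the nuclear norm of $\boldsymbol\Delta_m$ is at most $\mathrm{st}_m$.

For $m\ge3$ and $i\ne1$ we have $\mathcal X^m_i=0$, and therefore $(\boldsymbol\Delta_m)_{ii}=-\|\widehat{\mathcal X}^m_i\|_F^2$. It follows that the squared norm of $\widehat{\mathcal X}$ outside its front slice is at most $\sum_{m\ge3}\mathrm{st}_m$.

Let $\mathbf X$ and $\mathbf Y$ be the front slices of $\mathcal X$ and $\widehat{\mathcal X}$, and let $\mathbf Y_\iota$ run over the other $I_1\times I_2$ slices of $\widehat{\mathcal X}$. Then

$$\boldsymbol\Delta_1=(\mathbf X-\mathbf Y)\mathbf Y^\top-\sum_\iota\mathbf Y_\iota\mathbf Y_\iota^\top,\qquad\boldsymbol\Delta_2=(\mathbf X-\mathbf Y)^\top\mathbf Y-\sum_\iota\mathbf Y_\iota^\top\mathbf Y_\iota.$$

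Consequently,

$$\|(\mathbf X-\mathbf Y)\mathbf Y^\top\|_2\le\mathrm{st},\qquad\|(\mathbf X-\mathbf Y)^\top\mathbf Y\|_2\le\mathrm{st},\qquad\|\mathbf Y\|_F^2\ge\tau^2/2.$$

Let $\sigma_1$ be the largest singular value of $\mathbf Y$, with unit left and right singular vectors $y$ and $x$. Since $\mathbf Y$ has rank at most $J$, we have $\sigma_1\ge\tau/\sqrt{2J}$. Applying the two matrices above to $y$ and $x$ gives

$$|\mathbf Xx-\sigma_1y|\le\mathrm{st}/\sigma_1,\qquad|\mathbf X^\top y-\sigma_1x|\le\mathrm{st}/\sigma_1.\tag{8}$$

Since $\|\mathbf X\|_2\le2$,

$$|\mathbf X^\top\mathbf Xx-\sigma_1^2x|\le2\,\mathrm{st}/\sigma_1+\mathrm{st}\le4c/K^2.$$

Only the first $n$ columns of $\mathbf X$ are nonzero. By the second inequality of (8), the other coordinates of $x$ have norm at most $\mathrm{st}/\sigma_1^2\le1/2$. Let $x'\in\mathbb R^n$ be the normalized restriction of $x$ to its first $n$ coordinates. By (1), for small enough $c$,

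$$|(\mathbf P_U+\mathbf P_V)x'-\sigma_1^2x'|\le8c/K^2+4n^{-5}\le\eta^2.$$

The vector $x'$ is a function of the transcript; we define it arbitrarily when the restriction vanishes. By Property 7, this event has probability at most $2/n$. ∎

### 2.3 The matching upper bound

**Proof of Theorem 3.** We may assume $\mathbf X\ne0$. Let $\mathbf B=\mathbf X^\top\mathbf X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let the columns of $\mathbf V_J$ be its first $J$ eigenvectors.

Draw a random sign matrix $\boldsymbol\Omega$ with $2n$ rows and $CJ$ columns. In pass $k$, compute $\mathbf X\mathbf B^{k-1}\boldsymbol\Omega$ and $\mathbf B^k\boldsymbol\Omega$ exactly, and keep them. The state consists of $\mathcal O(nJK)$ numbers of $\mathcal O(K\log n)$ bits. At the end, the actions of $\mathbf X$ and $\mathbf B$ are known on the column space $\mathcal K$ of $[\boldsymbol\Omega,\dots,\mathbf B^{K-1}\boldsymbol\Omega]$.

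The columns of $\mathbf V_J^\top\boldsymbol\Omega$ are independent, isotropic and subgaussian with an absolute constant. So its smallest singular value is at least $1$ with probability at least $0.9$ [23, Theorem 4.6.1]. On this event, for each $j\le J$, the range of $\boldsymbol\Omega$ contains a vector $w_j$ with $\mathbf V_J^\top w_j=e_j$ and $|w_j|=\mathcal O(n)$.

Let $\varepsilon=(C_1\log n/K)^2\le1/4$, with $C_1$ a large constant. For $\lambda_j>0$, use the Chebyshev polynomial $T_{K-1}$ to define

$$p_j(\lambda)=T_{K-1}\Big(\frac\lambda{(1-\varepsilon)\lambda_j}\Big)\Big/\,T_{K-1}\Big(\frac1{1-\varepsilon}\Big).$$

Then $p_j(\lambda_j)=1$, and $|p_j|\le2e^{-(K-1)\sqrt\varepsilon}\le n^{-10}$ on $[0,(1-\varepsilon)\lambda_j]$. The vectors $y_j=p_j(\mathbf B)w_j$ lie in $\mathcal K$ and satisfy $\mathbf V_J^\top y_j=e_j$.

A unit vector in the span of $y_1,\dots,y_j$ therefore has a coefficient vector of norm at most $1$. Its component on the eigenvalues below $(1-\varepsilon)\lambda_j$ has norm $\mathcal O(n^{-8})\le\varepsilon$. By the Courant–Fischer theorem, the $j$-th Ritz value of $\mathbf B$ on $\mathcal K$ is at least $(1-2\varepsilon)\lambda_j$. Projecting the rows of $\mathbf X$ on the first $J$ Ritz vectors gives $f-f_{\min}\le\varepsilon\sum_{j\le J}\lambda_j\le4J\varepsilon$. This proves the first claim.

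For the second, consider the unit vectors $x\in\mathcal K$ whose Rayleigh quotient is at least half of the largest Ritz value. Choose one that minimizes $|\mathbf Bx-(x^\top\mathbf Bx)x|$. The vector $y_1/|y_1|$ is admissible, so this minimum is at most $2\varepsilon\lambda_1$.

Return $\mathbf A^{(1)}=\mathbf Xx$, $\mathbf A^{(2)}=x$ and $\mathcal G=1$, padded with zeros. Then $\|\widehat{\mathcal X}\|_F^2=x^\top\mathbf Bx\ge\lambda_1/4$. The derivatives with respect to $\mathcal G$ and $\mathbf A^{(1)}$ vanish. Hence

$$\mathrm{st}=\|\nabla f\|_*=|\mathbf Bx-(x^\top\mathbf Bx)x|\le8\varepsilon.\qquad∎$$
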